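# Coded Sketching for Secure Aggregation: The Exact Trade-off Between Compression and Group Privacy with Pairwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users upload only a fraction $\alpha$ of their gradient coordinates, some coordinate of the secure aggregate mixes at most $T=\alpha n$ of the $n$ honest users. We show that this linear law comes from selecting coordinates, and we determine the optimal trade-off. Call a protocol $T$-private if, for independent uniform inputs, an honest-but-curious server and its colluders learn nothing about any $T-1$ honest users. Consider one aggregation without dropouts, with pairwise keys and a full-dimensional output. For $2/n\le\alpha\le1$, the largest achievable value is
$$T=n+1-\Big\lceil \frac{n-1}{\alpha n-1}\Big\rceil .$$
With 100 honest users and tenfold compression, this is 90 instead of 10. The converse covers nonlinear protocols with any number of rounds. A linear one-message protocol attains it with the shortest possible keys, for suitable model lengths and any field with at least as many elements as users. For large models, a variant approaches the same trade-off while giving an unbiased estimate of the mean of real gradients, with variance comparable to that of random sparsification.

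**Index Terms.** Federated learning, secure aggregation, gradient compression, pairwise keys, product codes.

## I. Introduction

In federated learning, a server trains a model by repeatedly averaging gradients that users compute on their own data. An individual gradient can expose that data, so the average is often computed by *secure aggregation* [1]. Every pair of users shares a random key, each user masks its gradient with its keys, and the masks cancel in the sum. The server sees a user's values only after they have been mixed with those of all other honest users.

The price is an upload as long as the model. Ergün, Sami and Güler [2] proposed to reduce it by letting each user send its own random fraction $\alpha$ of the $d$ coordinates. Because users send different coordinates, the aggregate can still cover the model, and the compression errors average out. However, each coordinate now mixes only $T\approx\alpha n$ of the $n$ honest users, which [2] describes as a fundamental trade-off between privacy and communication. This leads to the question: *for a given upload, how many honest users can be mixed into everything that the server learns?*

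We answer it exactly for information-theoretic protocols with pairwise keys, honest-but-curious parties and a $d$-dimensional aggregate. We measure $T$ by asking that any $T-1$ honest users be perfectly hidden when inputs are independent and uniform. For coordinate-wise sums, this is the contributor count of [2]. With $h=n-T+1$, the smallest compression ratio is
$$\alpha^*=1-\Big(1-\frac1h\Big)\Big(1-\frac1n\Big). \tag{1}$$
Thus, when $\alpha n$ is large, compression need only *subtract* about $1/\alpha$ users from the crowd, whereas sparsification *divides* the crowd by $1/\alpha$.

The optimal protocol, `CrossSecAgg`, arranges the gradient as a matrix. Each user sends one coded row and one coded column of each block. Its pairwise masks lie where its row crosses another user's column, and where its column crosses that user's row. These crossings exist for every pair, however different their sketches are.

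Our contributions are as follows.

1. We give a one-message protocol that aggregates arbitrary public, column-wise linear sketches using only pairwise keys. For every input distribution, it reveals only the aggregate.
2. We prove that (1) is optimal in the above model, even among interactive nonlinear protocols. We also determine the optimal key length and the effect of permitted leakage.
3. We approach (1), as the model grows, with $\pm1$ sketches that give an unbiased estimate of the real mean gradient.
4. We give two guarantees for these sketches that do not assume uniform inputs. For large models, every linear function of the aggregate weights every group of $\Omega(h/\varepsilon^2)$ users in proportion to its size, within a factor $1\pm\varepsilon$. With that many honest users, distributed discrete noise also gives a Rényi privacy bound. Both hold even if the colluders are chosen after the sketches are published.

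## II. Related Work

Later sparsified protocols hide the selected coordinates [3] or support top-$K$ selection [4]. Their output is still a coordinate-wise sum, so the linear bound on the number of contributors applies to them. Another approach gives all users the same linear sketch [5], [6]. It mixes all honest users, but its aggregate has only $\alpha d$ dimensions.

For the uncompressed sum, Zhao and Sun [7] found the optimal rates with pairwise and groupwise keys. Yi et al. [8] gave an explicit Vandermonde construction, and Sun [9] treated interactive protocols over private links. At $T=n$, our result recovers their pairwise rate of $2/n$.

The closest work is that of Yuan and Sun [10], who securely compute any given linear function using arbitrarily correlated keys; see also [11]. Applied to a maximum-distance-separable matrix, their masks would give ratio $1/h$, but such keys require a trusted dealer. We use only pairwise keys, allow collusion, and optimize over the function as well as the protocol.

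Several ingredients are established. Hiding small groups of uniform inputs is known as block security [12], and a related count measures multi-round privacy in [13]. Giving each party a row and a column of a product code is familiar from secret sharing [14] and cooperative regenerating codes [15]. The identity that cancels our masks also underlies hypergraph-product codes [16]. Our converse combines the accounting of information by speaker from secret-key agreement [17] with an average over subsets, as in [9]. The balanced-weight property is a form of erasure robustness of frames [18], and distributed discrete Gaussian noise was analyzed for ordinary sums in [19].

Section III gives background and Section IV the model. Section V describes the protocol, and Section VI states the results, whose proofs are in the Appendix. Section VII compares the two trade-offs numerically. We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the Frobenius norm. Entropies are in $q$-ary units.

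## III. Background

### A. Secure Aggregation

User $i\in[N]$ holds a quantized gradient $W_i\in\mathbb F_q^d$. In the masking step of [1], users $i<j$ share a uniform vector, which $i$ adds to its gradient and $j$ subtracts. In practice these vectors are expanded from short seeds. The seeds are secret shared, so that the server can remove the masks involving dropped users.

### B. Sparsified Secure Aggregation

A coordinate-wise scheme outputs
$$Y(k)=\sum_{i\in\mathcal C_k}W_i(k),\qquad k\in[d], \tag{2}$$
where each user belongs to at most $\alpha d$ of the sets $\mathcal C_k$. For a set $\mathcal H$ of $n$ honest users, double counting gives
$$\min_k|\mathcal C_k\cap\mathcal H|\le\alpha n. \tag{3}$$
If the sets are public and nonempty, one of them has at most $\alpha N$ members. Corrupting all but one of those members exposes the remaining value.

**Remark 1.** Our benchmark is an ideal scheme that reveals only (2). The `SparseSecAgg` protocol of [2] reveals more. There, each pair selects a coordinate with probability $\pi=\alpha/(N-1)$, and only that pair's mask is applied because of the selection. The server recovers the survivors' private masks. It can therefore remove every mask from a value whose selecting partners have all colluded or dropped. With $n$ honest survivors, a value sent by one of them has this property with probability
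$$\frac{(1-\pi)^{n-1}-(1-\pi)^{N-1}}{1-(1-\pi)^{N-1}}.$$
For $\alpha=0.1$, dropout rate $0.3$ and one third colluders, this tends to about $0.52$ as $N$ grows.

## IV. Problem Formulation

There are $N$ users, of whom at least $n\ge2$ are honest. User $i$ holds $W_i\in\mathbb F_q^d$ and private randomness. Each pair holds a key $S_{ij}$. The server's coins and all public coins are denoted by $\Omega$. These discrete variables are mutually independent, and the inputs are uniform unless stated otherwise.

A protocol has finitely many slots, each with a fixed speaker and length. The message $X_t$ in slot $t$ may be any function of the speaker's input, keys and private randomness, of $\Omega$, and of the earlier messages $X_{<t}$. This includes arbitrary feedback from the server, which we do not charge. From $\Omega$ and the transcript $X$, the server computes an aggregate $Y\in\mathbb F_q^d$. The aggregate must equal a function of the inputs and $\Omega$, which the designer may choose.

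**Threat model.** All parties follow the protocol and none drops out (see Remark 2). The server is computationally unbounded and colludes with the users outside a set $\mathcal H$. Its view is $(X,E_{\mathcal H})$, where $E_{\mathcal H}$ consists of $\Omega$ and everything held by those users.

**Key performance metrics.** The first two conditions must hold for every $\mathcal H$ of size $n$.

1. *Privacy.* The protocol is $T$-private if $I(W_{\mathcal T};X\mid E_{\mathcal H})=0$ for every $\mathcal T\subset\mathcal H$ with $|\mathcal T|=T-1$.
2. *Coverage.* The aggregate is full-dimensional: $H(Y\mid E_{\mathcal H})=d$.
3. *Compression ratio.* Each user sends at most $\alpha d$ symbols in total.
4. *Key rate.* Each key satisfies $H(S_{ij})\le\kappa d$.

Suppose a scheme reveals only (2), with fixed public sets. Coverage then says that every coordinate has an honest contributor. The scheme is $T$-private exactly when every coordinate has at least $T$ honest contributors. Some coverage condition is needed, since otherwise all users could send the same $\alpha d$ coordinates and discard the rest of the model.

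Throughout, $2\le T\le n$ and $h=n-T+1$. In words, $T$-privacy asks that any $h$ honest users suffice to hide the others.

## V. The CrossSecAgg Framework

We describe one block, in which $W_i$ is an $m\times m'$ matrix. Different blocks use independent keys.

### A. Public Matrices and Pairwise Keys

User $i$ is assigned public matrices $A_i\in\mathbb F_q^{m\times r}$ and $B_i\in\mathbb F_q^{m'\times r'}$, with $r\le m$ and $r'\le m'$. The key of users $i$ and $j$ consists of two independent uniform matrices $R_{ij},R_{ji}\in\mathbb F_q^{r\times r'}$. For a set $\mathcal G$ of users, $A_{\mathcal G}$ and $B_{\mathcal G}$ denote the horizontal concatenations of their matrices.

### B. Masked Sketch Construction

User $i$ prepares $U_i\in\mathbb F_q^{r\times m'}$ and $V_i\in\mathbb F_q^{m\times r'}$. By default, $U_i=A_i^{\top}W_i$ and $V_i=0$. A nonzero $V_i$ is used only for the noise in Theorem 5. The message is
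$$X_i=A_i\Big(U_i+\sum_{j\ne i}R_{ij}B_j^{\top}\Big)+\Big(V_i-\sum_{j\ne i}A_jR_{ji}\Big)B_i^{\top}. \tag{4}$$
It lies in the public subspace of matrices of the form $A_iU+VB_i^\top$. This subspace has dimension $mm'-(m-\operatorname{rank}A_i)(m'-\operatorname{rank}B_i)$. The user sends the coordinates of $X_i$ in a fixed basis of it, so the protocol achieves
$$\alpha=1-\Big(1-\frac rm\Big)\Big(1-\frac{r'}{m'}\Big),\qquad \kappa=\frac{2rr'}{mm'}. \tag{5}$$

### C. Secure Aggregation of Sketches

The term $A_iR_{ij}B_j^\top$ is added by user $i$ and subtracted by user $j$. Hence the server obtains
$$Y=\sum_iX_i=\sum_i\big(A_iU_i+V_iB_i^\top\big). \tag{6}$$

### D. Choice of the Public Matrices

**Vandermonde instance.** Let $q\ge N$ and choose distinct $x_1,\dots,x_N\in\mathbb F_q$. Take $r=r'=1$, $m=h$, $m'=n$, and
$$A_i=(1,x_i,\dots,x_i^{h-1})^\top,\qquad B_i=(1,x_i,\dots,x_i^{n-1})^\top .$$
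For each block of $hn$ symbols, a user sends $n+h-1$ symbols and a pair uses two key symbols.

**Sign instance.** Let $q$ be an odd prime, $h\ge2$, and $\delta\in(0,1)$. Put $\ell=\lceil\log_2(8N/\delta)\rceil$, choose integers $r,r'\ge3\ell$, and set
$$m=h(r-\ell),\qquad m'=n(r'-\ell),\qquad d=mm'.$$
All entries of the $A_i$ and $B_i$ are independent uniform signs. The ratio (5) tends to (1) as $r,r'\to\infty$.

## VI. Theoretical Analysis

### A. Key Performance Metrics

**Theorem 1 (Only the aggregate is revealed).** *Let the $A_i$ be arbitrary, let $V_i=0$, and suppose $B_{\mathcal H}$ has rank $m'$. Given $E_{\mathcal H}$, the distribution of the transcript depends on $(U_i)_{i\in\mathcal H}$ only through $\sum_{i\in\mathcal H}A_iU_i$.*

*Proof.* See Appendix A.

No assumption on the inputs is needed here. With Vandermonde $B_i$, any column-wise sketches of ratio $r/m$ can be aggregated at an additional ratio of at most $1/n$.

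**Theorem 2 (Optimal compression ratio and key rate).** *In the model of Section IV, every $T$-private protocol with full coverage satisfies*
$$\alpha\ge\frac{n+h-1}{nh},\qquad \kappa\ge\frac{2}{nh}. \tag{7}$$
*If $q\ge N$ and $hn$ divides $d$, the Vandermonde instance is $T$-private, has full coverage, and meets both bounds with equality.*

*Proof.* See Appendix B.

Solving (7) for $h$ gives the following.

**Corollary 1 (Communication–privacy trade-off).** *Let $q\ge N$ and $2/n\le\alpha\le1$. The largest $T$ achievable with full coverage, over all model lengths $d$, is $n+1-\lceil (n-1)/(\alpha n-1)\rceil$. For $\alpha<2/n$, no protocol with full coverage is even $2$-private.*

The bounds change continuously when some leakage is allowed.

**Corollary 2 (Leakage).** *Relax privacy to $I(W_{\mathcal T};X\mid E_{\mathcal H})\le\lambda(T-1)d/n$, where $0\le\lambda\le1$. Then every protocol with full coverage satisfies*
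$$\alpha\ge\frac1n+(1-\lambda)\frac{n-1}{nh},\qquad\kappa\ge\frac{2(1-\lambda)}{nh}. \tag{8}$$
*For rational $\lambda$ and $q\ge N$, both bounds are attained together for suitable $d$.*

*Proof.* See Appendix B.

**Remark 2 (Dropouts).** Theorem 1 lets the server hold every key with an endpoint outside $\mathcal H$. The seed recovery of [1] can therefore be used as usual, counting dropped users among the $N-n$ who are not honest. The server recovers their keys and subtracts the corresponding terms of (4). This relies on pseudorandom keys, so we claim exact information-theoretic optimality only without dropouts.

### B. Real-Valued Gradients

Uniform inputs make $T$ well defined for arbitrary protocols, but real gradients are not uniform. A count of contributors also means little if most of them have tiny weights. The sign instance addresses both concerns.

For a real gradient $W_i\in\mathbb R^{m\times m'}$, let $U_i$ be the unbiased stochastic rounding of $cA_i^\top W_i$ to integers, where $c>0$ sets the precision. Suppose all gradient entries have magnitude at most $L$, and $q>2Nr(cmL+1)$. Then (6) determines $Y$ over the integers, and the server outputs $\widehat W=Y/(crN)$.

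A real linear function of the aggregate has the form $\langle M,Y\rangle=\sum_i\langle A_i^\top M,U_i\rangle$. We call $\|A_i^\top M\|^2$ the *weight* of user $i$ in it.

**Theorem 3 (Accuracy and balanced weights).** *The sign instance has the following properties, where $C$ is an absolute constant.*

*(a) For fixed real gradients as above, $\widehat W$ is an unbiased estimate of $\overline W=\frac1N\sum_iW_i$. In expectation over the signs and the rounding,*
$$\mathbb E\|\widehat W-\overline W\|^2\le\frac h{N^2}\sum_i\|W_i\|^2+\frac d{4c^2rN}.$$

*With probability at least $1-\delta$ over the signs, both of the following hold.*

*(b) Over $\mathbb F_q$, the matrix $B_{\mathcal H}$ has rank $m'$ whenever $|\mathcal H|\ge n$, and the protocol is $T$-private with full coverage.*

*(c) For every $\varepsilon\in(0,1)$ with $r\ge C\ell/\varepsilon^2$, every group $\mathcal G$ of at least $Ch/\varepsilon^2$ users, and every real $M$,*
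$$(1-\varepsilon)|\mathcal G|\,r\|M\|^2\le\sum_{i\in\mathcal G}\|A_i^\top M\|^2\le(1+\varepsilon)|\mathcal G|\,r\|M\|^2. \tag{9}$$

*Proof.* See Appendix C.

Independently keeping each coordinate with probability $1/h$ gives the first term of (a) with $h-1$ in place of $h$. The two methods thus have nearly the same variance at nearly the same upload when $1\ll h\ll n$.

Their weights differ sharply. Let $\mathcal T\subset\mathcal H$ leave out at least $Ch/\varepsilon^2$ honest users. Applying (9) to $\mathcal H$ and $\mathcal H\setminus\mathcal T$ shows that $\mathcal T$ carries at most a fraction $|\mathcal T|/|\mathcal H|+2\varepsilon$ of the honest weight in every linear function. Under coordinate selection, some group of at most $\alpha n$ users carries all of the honest weight in one coordinate.

The group size in (c) has the best possible order.

**Theorem 4 (Limit on balanced weights).** *Let $A_1,\dots,A_N$ be any real matrices with $m$ rows and rank at most $\beta m$. Suppose (9) holds, with any positive constant in place of $r$, for all groups of some size $g\le N/2$. If $\varepsilon\le1/2$ and $\beta\le1/18$, then $g\ge1/(16\beta\varepsilon^2)$.*

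*Proof.* See Appendix D.

Our last result concerns the whole finite-field transcript and arbitrary inputs. Let user $i$ run the protocol on $(U_i+Z_i,\,Z_i')$ in place of $(U_i,0)$. The entries of $Z_i$ and $Z_i'$ are independent discrete Gaussians, with mass proportional to $e^{-z^2/(2\sigma^2)}$ at $z\in\mathbb Z$.

**Theorem 5 (Distributed noise).** *Suppose the signs satisfy (b) and (c). Let $\varepsilon\in(0,1)$, $r\ge C\ell/\varepsilon^2$ and $|\mathcal H|\ge\max\{n,Ch/\varepsilon^2\}$. Take any two collections of honest integer sketches $(U_i)$ and $(\widetilde U_i)$, and put $\Delta=\sum_{i\in\mathcal H}A_i(U_i-\widetilde U_i)$. For every order $\zeta>1$, the Rényi divergence between the two views of the server is at most*
$$\frac{\zeta}{2\sigma^2}\left(\frac{\|\Delta\|}{\sqrt{(1-\varepsilon)|\mathcal H|r}}+(Nd)^{3/2}\right)^2. \tag{10}$$

*Proof.* See Appendix E.

**Remark 3.** The second term in (10) comes from rounding. Scaling $c$ and $\sigma$ together makes its effect polynomially small, at a cost of $O(\log(Nd))$ bits per symbol. What remains is the guarantee of independent Gaussian noise of variance $(1-\varepsilon)|\mathcal H|r\sigma^2$ on each entry of the aggregate. The honest users actually add variance at most $|\mathcal H|(r+r')\sigma^2$ per entry, so little of their noise is wasted when $r'\ll r$. The sensitivity $\|\Delta\|$ is that of the sketched aggregate. As with random sparsification, it is typically larger, after normalization, than that of the exact sum.

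## VII. Numerical Comparison

The table evaluates (3) and Corollary 1 for $n=100$. These are values of the formulas; we report no training experiments.

| Compression ratio $\alpha$ | 0.02 | 0.05 | 0.1 | 0.2 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| Upper bound on $T$ for coordinate selection | 2 | 5 | 10 | 20 | 50 | 100 |
| Optimal $T$, attained by `CrossSecAgg` | 2 | 76 | 90 | 95 | 98 | 100 |

## VIII. Conclusion

We determined the exact trade-off among upload, key length and group privacy for one full-dimensional aggregation with pairwise keys and uniform inputs. Coded sketches attain it with one message per user, and sign sketches carry the gain over to real gradients. Our constructions use public, data-independent compression and assume honest-but-curious parties. The corresponding trade-off for top-$K$ selection, or across many rounds with correlated gradients, is not addressed here.

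## Appendix

### A. Proof of Theorem 1

Fix $\mathcal H$ and write $A=A_{\mathcal H}$ and $B=B_{\mathcal H}$. Stack the honest $U_i$ vertically into $U$ and the honest $V_i$ horizontally into $V$. Then $AU=\sum_{i\in\mathcal H}A_iU_i$.

**Lemma 1 (Key shift).** *Let $K$ be any $|\mathcal H|r\times|\mathcal H|r'$ matrix over $\mathbb F_q$. Given $E_{\mathcal H}$, the pairs $(U,V)$ and $(U+KB^\top,\,V-AK)$ produce identically distributed transcripts.*

*Proof.* Write $K$ in $r\times r'$ blocks $K_{ij}$, for $i,j\in\mathcal H$. By (4), the substitution adds
$$\sum_{j\in\mathcal H}\big(A_iK_{ij}B_j^\top-A_jK_{ji}B_i^\top\big)$$
to the honest message $X_i$. The term $j=i$ vanishes. The substitution therefore has the same effect as replacing $R_{ij}$ by $R_{ij}+K_{ij}$ for all distinct $i,j\in\mathcal H$. These keys are jointly uniform and independent of $E_{\mathcal H}$, so the replacement preserves their distribution. The other users' messages are functions of $E_{\mathcal H}$. ∎

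Now suppose $AU=A\widetilde U$. Since $B$ has rank $m'$, there is a matrix $P$ with $PB^\top=I_{m'}$. Put $K=(U-\widetilde U)P$. Then $\widetilde U+KB^\top=U$ and $AK=0$. By Lemma 1, $(\widetilde U,0)$ and $(U,0)$ produce the same distribution. ∎

### B. Proof of Theorem 2 and Corollary 2

**Lemma 2 (Achievability).** *Suppose every $A_i$ has rank $r$, every $A_{\mathcal G}$ with $|\mathcal G|=h$ has rank $m$, and every $B_{\mathcal H}$ with $|\mathcal H|=n$ has rank $m'$. Then the protocol with $U_i=A_i^\top W_i$ and $V_i=0$ is $T$-private and has full coverage.*

*Proof.* Each $A_i^\top$ is surjective, so the $U_i$ are independent and uniform. Fix $\mathcal H$ and $\mathcal T$, and let $\mathcal G=\mathcal H\setminus\mathcal T$, which has size $h$. Then $\sum_{i\in\mathcal G}A_iU_i$ is uniform on $\mathbb F_q^{m\times m'}$ and independent of $(W_{\mathcal T},E_{\mathcal H})$. The same is therefore true of $Y_{\mathcal H}=\sum_{i\in\mathcal H}A_iU_i$. Since $Y-Y_{\mathcal H}$ is a function of $E_{\mathcal H}$, coverage follows. By Theorem 1 and data processing,
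$$I(W_{\mathcal T};X\mid E_{\mathcal H})\le I(W_{\mathcal T};Y_{\mathcal H}\mid E_{\mathcal H})=0. \qquad ∎$$

The Vandermonde instance satisfies the three rank conditions, and (5) gives equality in (7).

For Corollary 2, use this instance on $(1-\lambda)d$ coordinates and split the rest into blocks of length $n$. In each remaining block, user $i$ sends one input symbol $w_i$ unmasked, and the server outputs $\sum_iB_iw_i$. Any $n$ of the $B_i$ are linearly independent, so coverage holds. The leakage about $\mathcal T$ is $T-1$ symbols per unmasked block, or $\lambda(T-1)d/n$ in total. The resulting rates are those in (8).

**Converse.** We prove (8); the case $\lambda=0$ is (7). Fix $\mathcal H$ of size $n$. All information quantities below are conditioned on $E_{\mathcal H}$, which we suppress. Let $W=W_{\mathcal H}$, and let $S=(S_e)$ list the keys of pairs $e\subset\mathcal H$ in a fixed order. Define
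$$D=I(W;X),\qquad \rho_e=I(S_e;X\mid W,S_{<e}),\qquad \rho=\sum_e\rho_e=I(S;X\mid W).$$
Given $E_{\mathcal H}$, the aggregate is a function of $X$ and also a function of $W$. Coverage thus gives $D\ge d$. Moreover,
$$\rho\le\binom n2\kappa d. \tag{11}$$

*Step 1: charge information to the speakers.* For each user, put
$$J_i=\sum_{t:\ i\text{ speaks in slot }t}I(W,S;X_t\mid X_{<t}).$$
Then $J_i\le\alpha d$. For $i\notin\mathcal H$ we have $J_i=0$, because that user's messages are determined by $E_{\mathcal H}$ and the past. By the chain rule,
$$D+\rho=I(W,S;X)=\sum_{i\in\mathcal H}J_i\le n\alpha d. \tag{12}$$

Fix values of $W$, $S$ and $E_{\mathcal H}$. The event that the transcript begins with a given feasible prefix is an intersection of events, one for each honest user's private randomness. The event for user $i$ depends on $(W,S)$ only through that user's own input and keys. These events are independent, so the probability of the prefix factorizes. Extending the prefix by one honest message changes only the speaker's factor. Hence the law of $X_t$ given $(W,S,X_{<t})$ depends on $(W,S)$ only through the speaker's input and keys.

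Let $\mathcal T\subset\mathcal H$ have size $T-1=n-h$, and let $\partial\mathcal T$ be the set of pairs in $\mathcal H$ that meet $\mathcal T$. For a slot whose speaker is in $\mathcal T$, the preceding paragraph gives
$$I(W,S;X_t\mid X_{<t})=I(W_{\mathcal T},S_{\partial\mathcal T};X_t\mid X_{<t}).$$
Summing over these slots, and adding the nonnegative terms of the other slots on the right, we obtain
$$\sum_{i\in\mathcal T}J_i\le I(W_{\mathcal T},S_{\partial\mathcal T};X). \tag{13}$$

*Step 2: use privacy.* If $P$ and $Q$ are independent given $Z$, then
$$I(P;X\mid Z)\le I(P;X,Q\mid Z)=I(P;X\mid Q,Z).$$
We apply this twice, first to add the remaining inputs to the conditioning and then to add the remaining earlier keys:
$$
\begin{aligned}
I(W_{\mathcal T},S_{\partial\mathcal T};X)
&=I(W_{\mathcal T};X)+I(S_{\partial\mathcal T};X\mid W_{\mathcal T})\\
&\le\frac{\lambda(n-h)d}{n}+I(S_{\partial\mathcal T};X\mid W)\\
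&=\frac{\lambda(n-h)d}{n}+\sum_{e\in\partial\mathcal T}I\big(S_e;X\mid W,(S_f)_{f<e,\,f\in\partial\mathcal T}\big)\\
&\le\frac{\lambda(n-h)d}{n}+\sum_{e\in\partial\mathcal T}\rho_e .
\end{aligned}\tag{14}
$$

*Step 3: average over $\mathcal T$.* A uniformly random $\mathcal T$ contains a given honest user with probability $(n-h)/n$. It meets a given honest pair with probability
$$1-\frac{h(h-1)}{n(n-1)}=\frac{(n-h)(n+h-1)}{n(n-1)}.$$
Average (13) and (14), use the equality in (12), and divide by $(n-h)/n>0$. This gives
$$D+\rho\le\lambda d+\frac{n+h-1}{n-1}\,\rho .$$
Since $D\ge d$, it follows that
$$\rho\ge\frac{n-1}{h}(1-\lambda)d .$$
Substituting into (12) gives the bound on $\alpha$, and substituting into (11) gives the bound on $\kappa$. ∎

### C. Proof of Theorem 3

*Part (a).* Each entry of $U_i$ has magnitude at most $cmL+1$. Each entry of $\sum_iA_iU_i$ therefore has magnitude less than $q/2$, and reduction modulo $q$ loses nothing.

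For a uniform sign vector $a\in\{\pm1\}^m$ and a fixed vector $w$, we have $\mathbb E[aa^\top w]=w$ and $\mathbb E\|aa^\top w\|^2=m\|w\|^2$. The $r$ columns of $A_i$ are independent. Hence $A_iA_i^\top W_i/r$ has mean $W_i$ and mean squared error
$$\frac{m-1}{r}\|W_i\|^2\le h\|W_i\|^2 .$$
Given the signs, the rounding error $U_i-cA_i^\top W_i$ has independent centered entries of variance at most $1/4$. It is uncorrelated with the sketching error, and its image under $A_i$ has expected squared norm at most $mrm'/4=rd/4$. Different users' errors are independent and centered. Adding their variances, with the normalization $1/(crN)$, proves (a).

*Part (b).* A vector in a $j$-dimensional subspace of $\mathbb F_q^b$ is determined by some fixed $j$ coordinates. The subspace therefore contains at most $2^j$ sign vectors, as observed in [20]. Exposing vectors one at a time, $k$ independent sign vectors in $\mathbb F_q^b$ are linearly dependent with probability at most $\sum_{j<k}2^{j-b}<2^{k-b}$.

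By union bounds, the three conditions of Lemma 2 fail with probabilities at most
$$N2^{r-m},\qquad N^h2^{m-hr}=(N2^{-\ell})^h,\qquad N^n2^{m'-nr'}=(N2^{-\ell})^n .$$
Here $m-r\ge r-2\ell\ge\ell$ and $N2^{-\ell}\le\delta/8$. Each probability is thus at most $\delta/8$, and Lemma 2 gives (b) except with probability $3\delta/8$.

*Part (c).* We use [21, Theorem 4.6.1] in the following form. There is an absolute constant $C_0$ such that, for $b\ge m$ and $t\ge0$, all singular values of a $b\times m$ matrix of independent uniform signs lie within $C_0(\sqrt m+t)$ of $\sqrt b$, except with probability $2e^{-t^2}$.

Apply this to $A_{\mathcal G}^\top$ for every group of every size $g\ge h$, with $b=gr$ and $t^2=g\ell$. The total failure probability is at most
$$\sum_{g\ge1}2N^ge^{-g\ell}\le2\sum_{g\ge1}(\delta/8)^g\le\frac{2\delta}7 .$$
Outside this event, since $m\le hr$, all singular values of $A_{\mathcal G}^\top/\sqrt{gr}$ lie within
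$$C_0\Big(\sqrt{h/g}+\sqrt{\ell/r}\Big)$$
of $1$. Take $C=\max\{1,36C_0^2\}$. Under the hypotheses of (c), this deviation is at most $\varepsilon/3$, so the squared singular values lie in $[1-\varepsilon,1+\varepsilon]$. The middle expression in (9) equals $\|A_{\mathcal G}^\top M\|^2$, which proves (c). Finally, $3\delta/8+2\delta/7<\delta$. ∎

### D. Proof of Theorem 4

Rescale so that the constant replacing $r$ is $1$. Let $Q_i=A_iA_i^\top$, and let $Q_{\mathcal G}$ be the average of $Q_i$ over a group. The hypothesis says that $\|Q_{\mathcal G}-I\|_{\rm op}\le\varepsilon$ whenever $|\mathcal G|=g$.

Consider the first $2g$ users. Their average $\overline Q$ also satisfies $\|\overline Q-I\|_{\rm op}\le\varepsilon$. Let $\mathcal G$ be a uniformly random half of them, with complement $\mathcal G'$. Since $Q_{\mathcal G}-\overline Q=(Q_{\mathcal G}-Q_{\mathcal G'})/2$, we have $\|Q_{\mathcal G}-\overline Q\|^2\le\varepsilon^2m$. The variance formula for sampling without replacement gives
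$$\varepsilon^2m\ge\mathbb E\|Q_{\mathcal G}-\overline Q\|^2=\frac1{2g-1}\Big(\frac1{2g}\sum_{i=1}^{2g}\|Q_i\|^2-\|\overline Q\|^2\Big).$$

The rank bound and Cauchy–Schwarz give $\|Q_i\|^2\ge(\operatorname{tr}Q_i)^2/(\beta m)$. By convexity, the average of $\|Q_i\|^2$ is at least $(\operatorname{tr}\overline Q)^2/(\beta m)\ge(1-\varepsilon)^2m/\beta$. Also $\|\overline Q\|^2\le(1+\varepsilon)^2m$. Therefore
$$(2g-1)\varepsilon^2\ge\frac{(1-\varepsilon)^2}{\beta}-(1+\varepsilon)^2\ge\frac1{4\beta}-\frac94\ge\frac1{8\beta}. \qquad ∎$$

### E. Proof of Theorem 5

We absorb most of the change in the inputs into the keys, and the remainder into a short integer shift of the noise. Use the stacked notation of Appendix A, and regard $A$ and $B$ as real matrices. By (b), $B$ has full row rank modulo $q$, and hence over $\mathbb R$. By (c), $AA^\top\succeq(1-\varepsilon)|\mathcal H|r\,I$.

Put $F=U-\widetilde U$, so that $AF=\Delta$. Define
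$$F_0=A^\top(AA^\top)^{-1}\Delta,\qquad K^*=(F-F_0)(BB^\top)^{-1}B .$$
Then
$$K^*B^\top=F-F_0,\qquad AK^*=0,\qquad \|F_0\|\le\frac{\|\Delta\|}{\sqrt{(1-\varepsilon)|\mathcal H|r}}.$$
Round $K^*$ entrywise to a nearest integer matrix $K=K^*+\Theta$. Since $rr'\le d$, we have $\|\Theta\|\le\frac12N\sqrt d$. Consider the pair of integer matrices
$$(\Gamma,\Gamma')=(F-KB^\top,\ AK)=(F_0-\Theta B^\top,\ A\Theta).$$
The matrices $A$ and $B$ each have at most $Nd^2$ entries, all equal to $\pm1$. Hence
$$\|(\Gamma,\Gamma')\|\le\|F_0\|+\|\Theta\|\sqrt{\|A\|^2+\|B\|^2}\le\|F_0\|+(Nd)^{3/2}. \tag{15}$$

For every value of the honest noise $(Z,Z')$,
$$(U+Z,\ Z')=(\widetilde U+Z+\Gamma,\ Z'+\Gamma')+(KB^\top,\ -AK).$$
By Lemma 1, the last pair does not affect the distribution of the view. The two views are therefore the outputs of one and the same randomized map, applied to $(Z+\Gamma,Z'+\Gamma')$ and to $(Z,Z')$ respectively.

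A discrete Gaussian with parameter $\sigma$ and its shift by an integer $s$ have Rényi divergence of order $\zeta$ at most $\zeta s^2/(2\sigma^2)$, in either direction [22]. Rényi divergence adds over independent coordinates and does not increase under randomized maps. The divergence between the views is thus at most $\zeta\|(\Gamma,\Gamma')\|^2/(2\sigma^2)$, and (15) gives (10). ∎
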